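\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{\bf Last Iterate Convergence of RMSProp-Norm\\ and the Price of Adaptivity in Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the last iterate of the stochastic subgradient method can converge when its stepsizes are adaptive. For convex problems on a bounded domain with subgradients of second moment at most $G^2$, we show that the optimal rate for a stepsize rule that knows neither $G$ nor the number of iterations $N$ is $N^{-1/3}$, up to a logarithmic factor. This lies strictly between the $N^{-1/4}$ rate of tuned AdaGrad-Norm and the $N^{-1/2}$ rate available with averaging. The optimal rate is attained by RMSProp-Norm with learning rate and $1-\beta_2$ both of order $k^{-2/3}$. Its guarantee holds with high probability at all iterations simultaneously, without clipping. The matching lower bound holds in expectation, for randomized rules, and with constant momentum. More precisely, if $G$ is known up to a factor $\rho$, then the smallest possible loss against the $N^{-1/2}$ rate is $\min\{\sqrt{\rho},N^{1/6}\}$, up to a logarithm. For smooth problems, we prove that no horizon-free stepsize rule has the noise-adaptive rate of averaged AdaGrad at its last iterate, and that the two exponents we obtain for RMSProp-Norm are Pareto optimal. The upper bound rests on an envelope of the objective with an exponential kernel.
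\end{abstract}

\section{Introduction}

Adaptive methods such as AdaGrad \citep{mcmahan2010,duchi2011}, RMSProp \citep{hinton2012} and Adam \citep{kingma2015} compute their stepsizes from the observed gradients, so the user need not know the gradient scale. For convex problems, the theory supports this as long as the iterates are averaged. On a domain of diameter $D$, averaged AdaGrad-Norm has the optimal error $O(GD/\sqrt N)$ after any number $N$ of steps, without knowing the second-moment bound $G^2$.

The last iterate behaves differently. \citet{preob2026} showed that for AdaGrad-Norm its worst-case error is of order $N^{-1/4}$, even with exact subgradients and a base stepsize tuned to the horizon. They asked what happens with noise, with smoothness, and for RMSProp and Adam. Behind these questions is a more basic one: \emph{is the polynomial gap a defect of AdaGrad, or a cost of adaptive stepsizes as such?} The known ways to recover the exponent $1/2$ under a second-moment bound use $G$, use $N$, or average over a constant fraction of the run. We determine what can be achieved with none of these.

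\paragraph{Contributions.} Part of the gap is due to AdaGrad, and the rest cannot be avoided.
\begin{itemize}
\item The last iterate of RMSProp-Norm has error $\widetilde O(GD/N^{1/3})$ for all $N$ simultaneously, with high probability (Theorem~\ref{thm:upper}). The method uses neither $G$, nor $N$, nor the confidence level.
\item No stepsize rule that lacks $G$ and $N$ has a better exponent, even in expectation (Theorem~\ref{thm:lower}). The bound extends to momentum and to tail averaging. It gives the optimal loss for every level of uncertainty about $G$ (Corollary~\ref{cor:price}).
\item On $L$-smooth problems with noise variance $\sigma^2$ and a stationary minimizer, the same method has error $\widetilde O(LD^2/N^{2/3}+\sigma D/N^{1/3})$. Neither exponent can be improved without harming the other. The noise-adaptive rate $\widetilde O(LD^2/N+\sigma D/\sqrt N)$ is impossible even when $L$ is known (Theorem~\ref{thm:smooth}).
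\end{itemize}

\paragraph{Structure of the paper.} We set up the problem and give a short one-dimensional lower bound in Section~\ref{sec:prelim}. Earlier work is reviewed in Section~\ref{sec:related}, and the results are stated in Section~\ref{sec:main}. Section~\ref{sec:concl} lists limitations and open questions. Appendix~\ref{app:upper} proves the upper bound, and Appendices~\ref{app:lower} and~\ref{app:smooth} prove the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $P_X$ for the projection onto $X$, and $\partial f$ for the subdifferential. Superscripts on vectors count iterations, and subscripts denote coordinates. Logarithms are natural, and $\widetilde O$ hides logarithmic factors.

\paragraph{Problem setup.} The goal is to solve
\begin{equation}\label{eq:problem}
f^*:=\min_{x\in X}f(x)
\end{equation}
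from stochastic subgradients $g^1,g^2,\dots$. Let $\cF_k$ be the history after $k$ oracle calls, including the random seed of the method, and let $\E_k:=\E[\,\cdot\mid\cF_{k-1}]$.

\begin{assumption}[Convexity and bounded domain]\label{as:convex}
The function $f:\R^d\to\R$ is convex. The set $X$ is closed and convex, with diameter at most $D$. We denote a solution of \eqref{eq:problem} by $x^*$.
\end{assumption}

\begin{assumption}[Second moment]\label{as:moment}
There are $G,L\ge0$ such that, almost surely, the response $g^k$ at the query point $x^k$ satisfies
\[
\E_k g^k\in\partial f(x^k),\qquad \E_k\|g^k\|^2\le G^2+2L\big(f(x^k)-f^*\big).
\]
\end{assumption}

Our main case is $L=0$, the usual model of non-smooth stochastic optimization. If $f$ is $L$-smooth, $\nabla f(x^*)=0$, and the noise has conditional variance at most $\sigma^2$, then the assumption holds with $G=\sigma$. If $X$ is unbounded but a bound $\|x^1-x^*\|\le R$ is known, one can intersect $X$ with the ball of radius $R$ around $x^1$ and take $D=2R$.

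\paragraph{Considered methods.} A \emph{stepsize rule} selects $h_k\ge0$ in Algorithm~\ref{alg} as a measurable function of $k$, of $g^1,\dots,g^k$, and of an independent random seed. Since $h_k$ may depend on the current subgradient, clipping and normalization are included.

\begin{algorithm}[H]
\caption{Stochastic subgradient method with an adaptive stepsize rule}\label{alg}
\begin{algorithmic}[1]
\REQUIRE set $X$, point $x^1\in X$, stepsize rule
\FOR{$k=1,2,\ldots$}
\STATE Query $g^k$ at $x^k$, then select $h_k$
\STATE Set $x^{k+1}=P_X(x^k-h_kg^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

RMSProp-Norm is the scalar version of RMSProp. We use it with $1-\beta_2=\omega_k$ and learning rate $D\omega_k$:
\begin{equation}\label{eq:rms}
\omega_k=k^{-2/3},\qquad v_k=(1-\omega_k)v_{k-1}+\omega_k\|g^k\|^2,\qquad h_k=\frac{D\omega_k}{\sqrt{v_k+\eps^2}} .
\end{equation}
Here $v_0=0$, and $\eps>0$ is the usual small stabilizing constant.

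To compare rules, we adapt the price of adaptivity of \citet{carmon2024}. Suppose that $G$ is only known to lie in $[G_0,\rho G_0]$, where $G_0>0$. For a method run on a given set $X$ from a given point $x^1$, define
\begin{equation}\label{eq:price}
\cP_N(\rho):=\max_{1\le k\le N}\ \sup\ \frac{\E f(x^{k+1})-f^*}{GD/\sqrt k}.
\end{equation}
The supremum is over $G\in[G_0,\rho G_0]$ and over all objectives and oracles satisfying Assumptions~\ref{as:convex} and~\ref{as:moment} with this $G$ and $L=0$. The method may depend on $X$, $G_0$, $\rho$ and the upper limit $N$, but it does not know at which $k\le N$ it will be stopped. For averaged AdaGrad-Norm the corresponding quantity is bounded by a constant. For the last iterate it grows polynomially, already on an interval.

\begin{proposition}\label{prop:1d}
Let $X=[0,1]$, $D=1$, $x^1=0$ and $\rho\ge2N$. Every deterministic stepsize rule has $\cP_N(\rho)\ge N^{1/6}/5$.
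\end{proposition}
\begin{proof}
Put $P=\cP_N(\rho)$, $q=N^{-2/3}$, $B=G_0/\sqrt q$ and $G_1=\sqrt{2N}B\le\rho G_0$. Fix $\xi\in\{0,1\}^N$. Let $x^1,x^2,\dots$ be the iterates produced by the responses $g^i=-B\xi_i$, and let $m_k=\max_{i\le k}x^i$.

For a fixed $k\le N$, take $f(x)=G_1\max\{x-m_k,0\}$. At an iteration $i\le k$ and a point $x\le m_k$, let the oracle return $-B\xi_i$ with probability $1-\frac1{2N}$ and $(2N-1)B\xi_i$ otherwise. In all other cases it returns an exact subgradient. This oracle is unbiased and has second moment at most $G_1^2$. With probability at least $1/2$ it reproduces the fixed trajectory, and then $f(x^{k+1})=G_1(m_{k+1}-m_k)$. Hence $m_{k+1}-m_k\le2P/\sqrt k$. The method does not move when $\xi_k=0$, so for every $\xi$,
\[
x^{N+1}\le\sum_{k=1}^N\frac{2P\xi_k}{\sqrt k}.
\]
Now let the $\xi_k$ be independent Bernoulli($q$) variables. Then $g^k=-B\xi_k$ is an oracle for $f(x)=qB(1-x)$ with second moment $G_0^2$. Therefore $qB(1-4Pq\sqrt N)\le P\sqrt q B/\sqrt N$, which is the claim.
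\end{proof}

In one dimension, diagonal and full-matrix preconditioners are stepsize rules, so the proposition covers them too. The proof also shows what a good rule must do. A step cannot be much longer than $Dk^{-1/3}$, because it may enter a region where $f$ is steep. Yet rare large subgradients must be allowed steps of about that length, because they may carry all of the signal. Rule \eqref{eq:rms} has both properties.

\section{Related Works}\label{sec:related}

\paragraph{Last iterate with a known gradient scale.} For $h_k=c/\sqrt k$ and $L=0$, \citet[Theorem~2]{shamir2013} proved
\begin{equation}\label{eq:sz}
\E f(x^{k})-f^*\le\Big(\frac{D^2}{c}+cG^2\Big)\frac{2+\log k}{\sqrt k},\qquad k>1 .
\end{equation}
The logarithm is necessary for this schedule \citep{harvey2019}, and it disappears when the horizon is known \citep{jain2021,zamani2025}. \citet{kornowski2026} showed that every horizon-free stepsize sequence loses some power of a logarithm. Thus, when $G$ is known, an unknown horizon costs only a logarithmic factor in expectation.

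\paragraph{Last iterate of adaptive methods.} Our starting point is the $N^{-1/4}$ rate of \citet{preob2026}. Their oracle that stays silent and then returns one large subgradient is the origin of our lower bounds. \citet{ouwang2026} used delayed pulses to show that AdaGrad with a fixed base stepsize has no uniform last-iterate rate on smooth stochastic problems. Both results concern AdaGrad alone. The exponent $1/2$ can be restored without knowing $G$ by linear decay to a known horizon \citep{defazio2023,liu2025}, or by momentum that amounts to averaging the whole run \citep{cutkosky2019,li2022}. The noise-adaptive rate for averaged AdaGrad-Norm is due to \citet{levy2018}.

\paragraph{Guarantees along the whole trajectory.} Polynomial barriers are known for criteria that are stronger than expected error. \citet{opw2026} proved that the best almost sure last-iterate exponent on non-smooth problems is $1/4$ when $h_k$ is chosen before $g^k$ is seen. Their lower bound separates progress and noise into different coordinates, as ours does. \citet{peng2026} studied clipped SGD without a horizon. They proved matching lower bounds on high-probability error envelopes for all horizon-free rules that move along the current gradient. Their progress-budget argument is the closest relative of Proposition~\ref{prop:1d}. Our lower bounds concern the expected error at a fixed iteration, where by \eqref{eq:sz} no polynomial barrier exists unless $G$ is unknown. Finally, \citet{chezhegov2025} and \citet{ouwang2026} showed that standard unclipped adaptive methods can depend badly on the confidence level under finite variance. Schedule \eqref{eq:rms} avoids this.

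\paragraph{The price of adaptivity and RMSProp.} \citet{carmon2024}, \citet{attia2024} and \citet{khaled2024} proved polynomial lower bounds when the gradient scale and the distance to a solution are both unknown. We borrow their device of hiding a parameter in a rare event. In our setting the distance is known, so averaging removes the price altogether. RMSProp and Adam can fail with constant $\beta_2$ \citep{reddi2018}. Schedules of the form $\beta_2=1-k^{-c}$ are used in Adafactor \citep{shazeer2018} and were analyzed for stationarity by \citet{zou2019}. Non-adaptive stepsizes of order $k^{-2/3}$ appear in the $k^{-1/3}$ bound of \citet{moulines2011} for smooth problems.

\section{Main Results}\label{sec:main}

\paragraph{Key technical novelty.} The stepsizes \eqref{eq:rms} are random, are not monotone, and are correlated with the current subgradient. This obstructs the usual last-iterate arguments, whose weights depend on future stepsizes. We instead track the envelope
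\begin{equation}\label{eq:env}
\Psi(x):=\min_{y\in X}\Big\{f(y)-f^*+\mu r\exp\Big(\frac{\|x-y\|}{r}-1\Big)\Big\},
\end{equation}
where $r$ is of the order of the longest possible step and $\mu$ is a small slope. The Moreau envelope, used for subgradient methods by \citet{davis2019} and \citet{opw2026}, has a kernel of constant curvature. The curvature of the kernel in \eqref{eq:env} is proportional to its slope. As a result, the second-order error of a step is of the same order as the bias caused by normalization, however far $v_k$ is from $G^2$. Both errors can then be charged to one telescoping function of $v_k$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:convex} and~\ref{as:moment}, run Algorithm~\ref{alg} with rule \eqref{eq:rms}. For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $N\ge1$,
\begin{equation}\label{eq:main}
f(x^{N+1})-f^*\le C\left(\frac{(G+\eps)D\Lambda_N}{N^{1/3}}+\frac{LD^2\Lambda_N^2}{N^{2/3}}\right),
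\qquad \Lambda_N:=\log\frac{3N(G+2LD+\eps)}{\eps\delta},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The method does not depend on $\delta$, and its error never exceeds $D(G+2LD)$; see \eqref{eq:apriori}. Taking $\delta=1/(2N)$ gives the first statement below, and letting $\delta\to0$ gives the second.

\begin{corollary}\label{cor:exp}
Bound \eqref{eq:main} holds for $\E f(x^{N+1})-f^*$ with $\delta=1/(2N)$ and a larger constant. Moreover, $f(x^{N+1})-f^*=O(N^{-1/3}\log N)$ almost surely.
\end{corollary}

Thus RMSProp-Norm, with noise and without a horizon, has a better exponent than horizon-tuned AdaGrad-Norm has without noise. It also beats the almost sure exponent $1/4$ that limits predictable stepsizes.

We state the lower bound for a class of methods that is larger than Algorithm~\ref{alg}. It contains the methods that fix the weight of each subgradient, up to a factor of two, within $M$ steps.

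\begin{definition}\label{def:memory}
Let $x^1=0$. A \emph{span method} queries $g^k$ at a point $y^k\in\operatorname{span}\{g^1,\dots,g^{k-1}\}$ and outputs $x^{k+1}=-\sum_{t\le k}c_{k,t}g^t$. The point $y^{k+1}$ and the weights $c_{k,t}$ are measurable functions of $g^1,\dots,g^k$ and a random seed, and Assumption~\ref{as:moment} is imposed at $y^k$. The method has \emph{memory $M$} if
\[
|c_{k,t}|\le2|c_{j,t}|\qquad\text{whenever } k\ge j\ge t+M-1 .
\]
\end{definition}

Projection onto a ball centered at the origin multiplies all weights by a number in $(0,1]$. Hence on such a ball every stepsize rule has memory $1$, and the average of its last $M$ iterates has memory $M$. Next, consider the momentum method $x^{k+1}=x^k-h_k\sum_{t\le k}\beta_1^{k-t}g^t$ with $\beta_1h_{k+1}\le\lambda h_k$ for some $\lambda<1$. The increments of each weight decay at least by the factor $\lambda$, so the method has memory $\lceil1/(1-\lambda)\rceil$. With $\lambda=\beta_1/\sqrt{\beta_2}<1$, this covers Adam-Norm with constant $\beta_1,\beta_2$, a non-increasing learning rate and no bias correction.

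\begin{theorem}\label{thm:lower}
Let $\rho\ge5$ and $N\ge125M$. Let $X$ be the unit ball of $\R^{N+1}$, with $x^1=0$ and $D=2$. Every span method with memory $M$, randomized or not, satisfies
\[
\cP_N(\rho)\ge\frac1{300}\min\Big\{\sqrt\rho,\ \Big(\frac NM\Big)^{1/6}\Big\}.
\]
For Algorithm~\ref{alg} with positive stepsizes, the bound remains true if the oracle is required to be a fixed function of the query point and an i.i.d.\ sample.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Each term in the minimum is attained. Rule \eqref{eq:rms} with $\eps=G_0$ has price $O(N^{1/6}\log(N\rho))$ by Corollary~\ref{cor:exp}. The fixed schedule $h_k=D/(G_0\sqrt{\rho k})$ has price $O(\sqrt\rho\log N)$ by \eqref{eq:sz}.

\begin{corollary}\label{cor:price}
In the setting of Theorem~\ref{thm:lower} with $M=1$, the infimum over all stepsize rules satisfies
\[
\frac1{300}\min\{\sqrt\rho,N^{1/6}\}\ \le\ \inf\cP_N(\rho)\ \le\ C\min\{\sqrt\rho,N^{1/6}\}\log(N\rho)
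\]
for an absolute constant $C$. The upper bound holds on every domain $X$.
\end{corollary}

There are two regimes. For $\rho\le N^{1/3}$, adaptive stepsizes gain at most a logarithm over a fixed schedule tuned to the geometric mean of the range. For $\rho\ge N^{1/3}$, RMSProp-Norm is optimal up to a logarithm. In particular, no rule can guarantee error $GDN^{-a}$ with $a>1/3$ for all $N$ and all $G\ge G_0$, even up to factors polylogarithmic in $N$ and $G/G_0$.

Theorem~\ref{thm:lower} also shows that a bounded price for all $\rho$ requires memory of order $N$. Its proof uses only objectives that are $(G/\sqrt M)$-Lipschitz, and on this subclass the dependence on $M$ is tight. Indeed, a mini-batch of size $M$ then has second moment at most $4G^2/M$, so mini-batch RMSProp-Norm with $\eps=G_0/\sqrt M$ has price $\widetilde O((N/M)^{1/6})$.

Our last result shows that smoothness does not remove the obstruction.

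\begin{theorem}\label{thm:smooth}
Let $a\in(0,1]$, $b\in(0,1/2]$ and $C>0$. Suppose that a stepsize rule, run on the unit ball from $x^1=0$, guarantees in every dimension and for every $k\ge1$ that
\begin{equation}\label{eq:smooth}
\E f(x^{k+1})-f^*\le C\Big(\frac{L}{k^a}+\frac{\sigma}{k^b}\Big)\log^C\Big(k+L+\sigma+\frac1\sigma\Big)
\end{equation}
whenever $f$ is convex and $L$-smooth, $\nabla f(x^*)=0$, and the oracle is unbiased with variance at most $\sigma^2$.
\begin{enumerate}
\item If \eqref{eq:smooth} holds for all $L>0$ and $\sigma\ge1$, then $a+4b\le2$.
\item If \eqref{eq:smooth} holds for the known value $L=1$ and all $\sigma>0$, then $a+3b\le2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

By Corollary~\ref{cor:exp}, RMSProp-Norm with $\eps=1$ satisfies the hypothesis of part~1 with $(a,b)=(2/3,1/3)$. This pair lies on the line $a+4b=2$. Part~2 excludes the pair $(1,1/2)$ of averaged AdaGrad-Norm: even with $L$ known, $a=1$ forces $b\le1/3$, and $b=1/2$ forces $a\le1/2$.

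\section{Conclusion}\label{sec:concl}

When the second moment of the subgradients and the horizon are both unknown, the optimal last-iterate exponent for stepsize rules is $1/3$. The exponential forgetting in RMSProp suffices to reach it. Among span methods, going further requires momentum or averaging over a window that grows polynomially.

Several questions remain. Our bounds differ by a factor $\log(N\rho)$, and we have not optimized the constants. The upper bound treats scalar stepsizes on a bounded domain, and does not cover coordinate-wise RMSProp or Adam. The dependence on $M$ is shown to be tight only for $(G/\sqrt M)$-Lipschitz objectives. Finally, the lower bounds use rare large subgradients whose law depends on the iteration or on the query point. They do not address the case where $G$ is an almost sure bound, or where the oracle differentiates i.i.d.\ convex losses.

\appendix

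\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Proof Sketch}

Put $\Delta_k=f(x^k)-f^*$, $\sigma_k=(\E_k\|g^k\|^2)^{1/2}$ and $\bar G=G+2LD+\eps$. Convexity gives $\Delta_k\le D\|\E_kg^k\|\le D\sigma_k$. Hence $\sigma_k^2\le G^2+2LD\sigma_k$, and
\begin{equation}\label{eq:apriori}
\Delta_k\le D\sigma_k,\qquad \sigma_k\le G+2LD .
\end{equation}
We write the method as $x^{k+1}=P_X(x^k-\ell_ku^k)$, where
\[
\ell_k=Dk^{-1/3},\qquad A_k=\frac{(1-\omega_k)v_{k-1}+\eps^2}{\omega_k},\qquad S_k=A_k+\|g^k\|^2,\qquad u^k=\frac{g^k}{\sqrt{S_k}} .
\]
Then $\|u^k\|\le1$ and $A_k$ is $\cF_{k-1}$-measurable. Since $S_k=(v_k+\eps^2)/\omega_k$ and $\omega_k$ decreases,
\begin{equation}\label{eq:A}
A_k\ge\eps^2,\qquad A_k\ge(1-\omega_k)S_{k-1}\quad(k\ge2).
\end{equation}

Lemma~\ref{lem:env} bounds the change of $\Psi$ in one step. Lemma~\ref{lem:step} shows that this change is negative, in the sense of exponential moments, up to an error proportional to $\|u^k\|^2$. Lemma~\ref{lem:series} sums these errors along any trajectory. It follows that $\Psi$ reaches a low level during the second half of the run and cannot rise much afterwards. This last step is an excursion argument in the spirit of \citet{hajek1982}.

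\subsection{Key Lemma}

Fix $\mu,r>0$. The objective in \eqref{eq:env} is jointly continuous and strictly convex in $y$, and $X$ is compact. So the minimizer $\hat x$ is unique and continuous in $x$. Define
\[
\pi(x)=\mu\exp\big(\|x-\hat x\|/r-1\big),\qquad n(x)=\frac{x-\hat x}{\|x-\hat x\|}\quad\text{if }\hat x\ne x .
\]
Thus $\Psi(x)=f(\hat x)-f^*+r\pi(x)\ge0$.

\begin{lemma}\label{lem:env}
Let $x\in X$, $\xi\in\partial f(x)$, $\pi=\pi(x)$ and $n=n(x)$.
\begin{enumerate}
\item We have $\Psi(x)\le(D+r)\pi$. If $\hat x\ne x$, then $\langle\xi,n\rangle\ge\pi$.
\item If $\Gamma\ge\max\{\|\xi\|,\mu\}$, then $\pi\le\Gamma$ and $f(x)-f^*\le\Psi(x)+\Gamma r\log(e\Gamma/\mu)$.
\item Let $x'=P_X(x-\ell u)$ with $0\le\ell\le r$ and $\|u\|\le1$. Then $\Psi(x')\le\Psi(x)+2r\pi$. If $\pi\ge\mu$, then also
\[
\Psi(x')\le\Psi(x)+\ell\pi\Big(-\langle n,u\rangle+\tfrac32\|u\|^2\Big).
\]
\end{enumerate}
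\end{lemma}
\begin{proof}
1. For $z\in X$ and $t\in(0,1]$, compare $\hat x$ with $\hat x+t(z-\hat x)$ in \eqref{eq:env}. The distance to $x$ grows by at most $tD$ if $z=x^*$, and it decreases by $t\|x-\hat x\|$ if $z=x$. By convexity of $f$,
\[
0\le t\big(f^*-f(\hat x)\big)+r\pi\big(e^{tD/r}-1\big),\qquad
0\le t\big(f(x)-f(\hat x)\big)+r\pi\big(e^{-t\|x-\hat x\|/r}-1\big).
\]
Divide by $t$ and let $t\to0$. The first inequality gives $f(\hat x)-f^*\le\pi D$. The second gives $\pi\|x-\hat x\|\le f(x)-f(\hat x)\le\langle\xi,x-\hat x\rangle$.

2. If $\hat x=x$, then $\pi=\mu/e$. Otherwise $\pi\le\|\xi\|$ by part~1. In both cases $\pi\le\Gamma$, so $\|x-\hat x\|\le r\log(e\Gamma/\mu)$. It remains to use $f(x)\le f(\hat x)+\Gamma\|x-\hat x\|$.

3. Define $\zeta$ by $\|x-\ell u-\hat x\|=\|x-\hat x\|+r\zeta$, so that $|\zeta|\le\ell\|u\|/r\le1$. Projection does not increase the distance to $\hat x$. Using $\hat x$ as a candidate in the definition of $\Psi(x')$, we get
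\[
\Psi(x')-\Psi(x)\le r\pi(e^\zeta-1)\le r\pi(\zeta+\zeta^2)\le2r\pi .
\]
If $\pi\ge\mu$, then $\|x-\hat x\|\ge r$. The inequality $\sqrt{c^2+t}\le c+t/(2c)$ then gives $r\zeta\le-\ell\langle n,u\rangle+\ell^2\|u\|^2/(2r)$. Adding $r\zeta^2\le\ell^2\|u\|^2/r$ and using $\ell\le r$ completes the proof.
\end{proof}

\subsection{Technical Results}

The next lemma replaces the random denominator by a deterministic one, as in \citet{ward2020} and \citet{defossez2022}.

\begin{lemma}\label{lem:step}
Let $A,\Gamma>0$, $p\in[0,1]$ and $\|n\|=1$. Let $g$ be a random vector with $\E\|g\|^2\le\Gamma^2$ and $\E\langle n,g\rangle\ge p\Gamma$. Put
\[
u=\frac{g}{\sqrt{A+\|g\|^2}},\qquad s=\frac{\Gamma}{\sqrt{A+\Gamma^2}},\qquad Y=p\Big(-\langle n,u\rangle+\tfrac32\|u\|^2\Big).
\]
Then $\E\exp\big(\frac1{100}(Y+\frac12sp^2-12s\|u\|^2)\big)\le1$.
\end{lemma}
\begin{proof}
Let $U=\E\|u\|^2$ and $b=\sqrt{A+\Gamma^2}$. The function $t/(A+t)$ is increasing and concave, so $U\le s^2\le s$. In particular, $U\le s\sqrt U$. Next,
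\[
\Big\|u-\frac gb\Big\|=\frac{\|u\|}{b}\,\Big|b-\sqrt{A+\|g\|^2}\Big|\le\frac{\|u\|}{b}\,\big|\Gamma-\|g\|\big| .
\]
Since $\E(\Gamma-\|g\|)^2\le2\Gamma^2$, the Cauchy--Schwarz inequality gives $\E\langle n,u\rangle\ge sp-s\sqrt{2U}$. Therefore
\[
\E Y\le-sp^2+\big(\sqrt2+\tfrac32\big)sp\sqrt U\le-\tfrac34sp^2+9sU .
\]
Put $Z=Y-12s\|u\|^2$. From $|Y|\le\frac52p\|u\|$ we get $Z\le\frac52$ and
\[
\E Z^2\le\tfrac{25}2p^2U+288s^2U\le\tfrac{25}2sp^2+288sU .
\]
As $e^t\le1+t+t^2$ for $t\le1$, we conclude that
\[
\E e^{Z/100}\le1+\tfrac1{100}\Big(-\tfrac34sp^2-3sU+\tfrac18sp^2+2.88\,sU\Big)\le e^{-sp^2/200}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:series}
Let $\Gamma\ge\eps$ and $s_k=\Gamma/\sqrt{A_k+\Gamma^2}$. On every trajectory, for $2\le i\le N$,
\[
\sum_{k=i}^Ns_k\|u^k\|^2\le2\log\frac{3\Gamma}{\eps}+\sum_{k=i}^Ns_k\log\frac1{1-\omega_k}.
\]
\end{lemma}
\begin{proof}
Let $\phi(t)=\Gamma/(t\sqrt{t+\Gamma^2})$ and $\Phi(t)=\int_t^\infty\phi=2\operatorname{arsinh}(\Gamma/\sqrt t)$. Note that $s_k=A_k\phi(A_k)$. Since $t^2\phi(t)$ increases,
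\[
\Phi(A_k)-\Phi(S_k)\ge A_k^2\phi(A_k)\int_{A_k}^{S_k}\frac{dt}{t^2}=s_k\Big(1-\frac{A_k}{S_k}\Big)=s_k\|u^k\|^2 .
\]
If $A_k<S_{k-1}$, then, since $t\phi(t)$ decreases, \eqref{eq:A} gives
\[
\Phi(A_k)-\Phi(S_{k-1})\le s_k\log\frac{S_{k-1}}{A_k}\le s_k\log\frac1{1-\omega_k}.
\]
If $A_k\ge S_{k-1}$, the left side is non-positive, so the final bound still holds. Sum the first display over $i\le k\le N$ and apply the second for $i<k\le N$. The boundary term is $\Phi(A_i)-\Phi(S_N)\le\Phi(\eps^2)\le2\log(3\Gamma/\eps)$.
\end{proof}

\begin{lemma}\label{lem:epoch}
Fix $N\ge1$, $\Gamma\in[\eps,\bar G]$ and $\delta'\in(0,1)$, and put $\Lambda=\log\frac{3N\bar G^2}{\eps^2\delta'}$. Let $\cE$ be the event that $\sigma_k\le\Gamma$ for all $N/2<k\le N+1$. Outside an event of probability at most $2\delta'$, the event $\cE$ implies
\[
\Delta_{N+1}\le1000\,\Gamma D\Lambda N^{-1/3}.
\]
\end{lemma}
\begin{proof}
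Put $\tau=N^{-1/3}$. By \eqref{eq:apriori}, we may assume $1000\Lambda\tau<1$. Then $N>10^9$ and $\Lambda\ge20$. Let $N_0=\lfloor N/2\rfloor$ and $I=\{N_0+1,\dots,N\}$. We use the envelope \eqref{eq:env} with
\[
r=2D\tau\le D,\qquad \mu=14\Gamma\tau\le\Gamma .
\]
For $k\in I$ we have
\begin{equation}\label{eq:epoch}
\tfrac12\le\ell_k/r\le1,\qquad \tau^2\le\omega_k\le\log\frac1{1-\omega_k}\le2\tau^2 .
\end{equation}
Let $s_k$ be as in Lemma~\ref{lem:series}, and put $\psi_k=\Psi(x^k)/(\Gamma r)$ and $p_k=\pi(x^k)/\Gamma$. On $\cE$, Lemma~\ref{lem:env} with $\xi=\E_kg^k$ gives
\begin{equation}\label{eq:psi}
\tau\psi_k\le p_k\le1,\qquad \psi_{k+1}\le\psi_k+2\qquad(k\in I).
\end{equation}

\paragraph{Step 1: the stepsizes are large enough.} Put $V_k=v_k+\Gamma^2$ and $\gamma_k=\Gamma^2/V_{k-1}\in(0,1]$. If $\sigma_k\le\Gamma$, then
\[
\E_kV_k\le(1-\omega_k)V_{k-1}+2\omega_k\Gamma^2\le V_{k-1}e^{-\omega_k(1-2\gamma_k)} .
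\]
Both $\sigma_k$ and $\gamma_k$ are $\cF_{k-1}$-measurable. Hence
\[
V_k\prod_{j=N_0+1}^k\mathbf 1\{\sigma_j\le\Gamma\}\,e^{\omega_j(1-2\gamma_j)},\qquad N_0\le k\le N,
\]
is a non-negative supermartingale. Its initial mean is at most $2\bar G^2$, because $v_{N_0}$ is a convex combination of the $\|g^j\|^2$. Also $V_N\ge\eps^2$. By Markov's inequality, outside an event of probability $\delta'$, the event $\cE$ implies
\[
\sum_{k\in I}\omega_k(1-2\gamma_k)\le\Lambda\le\frac1{4\tau}.
\]
Since $\sum_{k\in I}\omega_k\ge1/(2\tau)$ and $\omega_k\le2\tau^2$, this gives $\sum_{k\in I}\gamma_k\ge1/(16\tau^3)$. Moreover, $A_k+\Gamma^2\le2V_{k-1}/\tau^2$, so $s_k\ge\tau\sqrt{\gamma_k/2}\ge\tau\gamma_k/\sqrt2$. With $t_k:=\tau^2s_k/8$, we obtain
\begin{equation}\label{eq:clock}
\sum_{k\in I}t_k\ge\frac1{192}.
\end{equation}

\paragraph{Step 2: descent during an excursion.} For $k\in I$, let $\chi_k$ be the indicator of the $\cF_{k-1}$-measurable event $\{\sigma_k\le\Gamma,\ p_k\ge14\tau\}$. When $\chi_k=1$, the vector $n(x^k)$ is defined, and $\E_k\langle n(x^k),g^k\rangle\ge p_k\Gamma$ by Lemma~\ref{lem:env}. In that case put
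\[
Y_k=p_k\Big(-\langle n(x^k),u^k\rangle+\tfrac32\|u^k\|^2\Big),\qquad
Z_k=\frac{\ell_k}{r}\Big(Y_k+\tfrac12s_kp_k^2-12s_k\|u^k\|^2\Big).
\]
When $\chi_k=0$, put $Z_k=0$. Lemma~\ref{lem:step}, applied conditionally, and Jensen's inequality give $\E_ke^{Z_k/100}\le1$. By Markov's inequality and a union bound, outside an event of probability $Ne^{-\Lambda}\le\delta'$,
\begin{equation}\label{eq:mart}
\sum_{k=i}^NZ_k\le100\Lambda\qquad\text{for all }i\in I .
\end{equation}

From now on assume $\cE$, \eqref{eq:clock} and \eqref{eq:mart}, and put $Q=124\Lambda\ge2480$. Suppose that $i\in I$ and $\psi_k\ge Q$ for all $i\le k\le N$. For these $k$, \eqref{eq:psi} gives $\chi_k=1$. Part~3 of Lemma~\ref{lem:env} and \eqref{eq:epoch} then give
\[
\psi_{k+1}-\psi_k\le\frac{\ell_k}{r}Y_k\le Z_k-\tfrac14s_kp_k^2+12s_k\|u^k\|^2 .
\]
Sum this inequality and apply \eqref{eq:mart} and Lemma~\ref{lem:series}. Since $24\tau^2\le p_k^2/8$ and $p_k\ge\tau\psi_k$,
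\begin{equation}\label{eq:exc}
\psi_{N+1}\le\psi_i+Q+\sum_{k=i}^Ns_k\Big(24\tau^2-\tfrac14p_k^2\Big)\le\psi_i+Q-\sum_{k=i}^Nt_k\psi_k^2 .
\end{equation}

\paragraph{Step 3: the envelope reaches a low level.} Suppose that $\psi_k\ge Q$ for every $k\in I$. Put $T_i=Q+\sum_{k=i}^Nt_k\psi_k^2$, so that $T_{N+1}=Q$. By \eqref{eq:exc} and $\psi_{N+1}\ge0$, we have $T_{i+1}\le T_i\le\psi_i+2Q\le3\psi_i$ for $i\in I$. Hence
\[
\frac1{T_{i+1}}-\frac1{T_i}=\frac{t_i\psi_i^2}{T_iT_{i+1}}\ge\frac{t_i}{9}.
\]
Summing over $I$ and using \eqref{eq:clock} gives $1/Q\ge1/1728$, which contradicts $Q\ge2480$.

\paragraph{Step 4: the last iterate.} Let $j$ be the last index in $I$ with $\psi_j<Q$. Then $\psi_{j+1}\le Q+2$ by \eqref{eq:psi}. If $j<N$, we apply \eqref{eq:exc} with $i=j+1$. In either case $\psi_{N+1}\le2Q+2$. Since $\sigma_{N+1}\le\Gamma$, part~2 of Lemma~\ref{lem:env} yields
\[
\Delta_{N+1}\le\Gamma r\Big(2Q+2+\log\frac{e}{14\tau}\Big)\le500\,\Gamma D\Lambda\tau . \qedhere
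\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Apply Lemma~\ref{lem:epoch} to every $N\ge1$ and every $\Gamma$ in the set $\{\min(2^j\eps,\bar G):j\ge0\}$, which has at most $2\bar G/\eps$ elements. Take $\delta'=\delta\eps/(8\bar GN^2)$. Then $\Lambda\le3\Lambda_N$, and the total failure probability is at most $\sum_N\delta/(2N^2)<\delta$. Every number in $[\eps,\bar G]$ is at most, and at least half of, some element of this set. So with probability at least $1-\delta$, for all $N$,
\begin{equation}\label{eq:local}
\Delta_{N+1}\le K_N\max\Big\{\eps,\max_{N/2<k\le N+1}\sigma_k\Big\},\qquad K_N:=6000\,D\Lambda_NN^{-1/3}.
\end{equation}

On this event we prove by induction that
\[
\Delta_{N+1}\le B_N:=2K_N(G+\eps)+8LK_N^2,
\]
which is \eqref{eq:main}. For $N<6$ this follows from \eqref{eq:apriori}, because $K_N\ge D$. Let $N\ge6$ and $m=\max_{N/2<k\le N+1}\Delta_k$. For $N/2<k\le N$ we have $k-1\ge N/3$, so $\Delta_k\le B_{k-1}\le3^{2/3}B_N$. Hence $m\le\max\{4B_N,\Delta_{N+1}\}$. By \eqref{eq:local} and Assumption~\ref{as:moment},
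\[
\Delta_{N+1}\le K_N\big(G+\eps+\sqrt{2Lm}\big)\le K_N(G+\eps)+4LK_N^2+\frac m8\le\frac{B_N}2+\frac{\max\{4B_N,\Delta_{N+1}\}}8 .
\]
This implies $\Delta_{N+1}\le B_N$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct a base problem on which progress requires long steps along rare subgradients. For each block of $M$ iterations, we then construct a second problem that penalizes long steps along the subgradients received in that block.

Let $e_0,\dots,e_N$ be the standard basis. Write $P=\cP_N(\rho)$, which we may assume finite. Put
\[
\kappa=\tfrac13\min\{\rho,(N/M)^{1/3}\},\quad \theta=\frac1{4M},\quad q=\frac{\theta}{\kappa^2},\quad
\alpha=\frac{\sqrt\kappa}{7\sqrt{qN}},\quad B=\frac{G_0}{\sqrt{2q}},\quad \nu=\frac{\sqrt qB}{4}.
\]
Then $\kappa\ge5/3$, so $q\le\theta/2$. Also $\alpha=\frac27\kappa^{3/2}\sqrt{M/N}\le\frac12$. We describe the oracles for $k\le N$; afterwards they return exact subgradients. All the variables $\xi_k,\zeta_k,\eta_k$ below are independent of each other and of the method's seed.

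\paragraph{The base problem.} Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. Define
\begin{equation}\label{eq:base}
f_0(x)=q\alpha B\,H(x_0-1),\qquad z^k=B\big(\alpha H'(y^k_0-1)e_0+\zeta_ke_k\big),\qquad g^k=\xi_kz^k+\nu\zeta_ke_k ,
\end{equation}
where $\zeta_k$ is a uniform sign and $\xi_k$ is Bernoulli($q$). The minimum of $f_0$ is $0$, attained at $e_0\in X$. The oracle is unbiased. Since $\|z^k\|\le1.12B$, its second moment is at most $(1.12\sqrt qB+\nu)^2\le G_0^2$.

Denote expectation for this problem by $\E^0$. For $1\le t\le k\le N$ we have $|x^{k+1}_t|=|c_{k,t}|(\xi_tB+\nu)$. As $|H'|\le1$,
\begin{equation}\label{eq:progress}
|x_0^{N+1}|\le\alpha B\sum_{t=1}^N\xi_t|c_{N,t}|\le\alpha\sum_{t=1}^N\xi_t|x_t^{N+1}| .
\end{equation}

\paragraph{The penalized problems.} Split $\{1,\dots,N\}$ into consecutive blocks of length $M$; the last may be shorter. For a block $J$, put
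\[
k_J=\min\{\max J+M-1,\,N\},\qquad W_J(x)=\theta B\max_{t\in J}|x_t|,\qquad f_J=f_0+W_J .
\]
The minimum of $f_J$ is again $0$. Let $w^k$ be the subgradient of $W_J$ at $y^k$ of smallest norm. The oracle returns
\[
g^k=\xi_kz^k+\nu\zeta_ke_k+\theta^{-1}\eta_kw^k ,
\]
where $\eta_k$ is Bernoulli($\theta$). For $k\notin J$, the variable $\xi_k$ is Bernoulli($q$). For $k\in J$, it takes the values $1,-1,0$ with probabilities $\theta$, $\theta-q$, $1-2\theta+q$. In both cases $\E\xi_k=q$ and $\E\xi_k^2\le2\theta$. So the oracle is unbiased, and since $\|w^k\|\le\theta B$,
\[
\big(\E_k\|g^k\|^2\big)^{1/2}\le1.12\sqrt{2\theta}B+\nu+\sqrt\theta B\le3\sqrt\theta B=:G_1 .
\]
Note that $G_1=3\kappa G_0/\sqrt2\in[G_0,\rho G_0]$. Denote expectation for this problem by $\E^J$.

\paragraph{Comparing the two problems.} For $k\le\min J$, the point $y^k$ vanishes on the coordinates in $J$, so $w^k=0$. The event that $\eta_k=0$ for all $\min J<k\le k_J$ has probability at least $1-2M\theta=1/2$. Condition on this event and on a pattern $(\xi_t)_{t\in J}\in\{0,1\}^J$. Then $x^{k_J+1}$ has the same law as in the base problem conditioned on the same pattern.

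A pattern with $m\ge1$ ones has probability at least $\theta^m(1-2\theta)^M\ge\theta^m/2$ in the penalized problem, and at most $q^m$ in the base problem. Since $\theta/q\ge2$, the ratio is at least $m\theta/(2q)$. Also $m\max_{t\in J}|x_t|\ge\sum_{t\in J}\xi_t|x_t|$. Summing over the patterns and using \eqref{eq:price} with $D=2$, we get
\[
\frac{2PG_1}{\sqrt{k_J}}\ge\E^JW_J(x^{k_J+1})\ge\frac{\theta^2B}{4q}\,\E^0\sum_{t\in J}\xi_t|x_t^{k_J+1}| .
\]
For $t\in J$, either $k_J=N$ or $k_J\ge t+M-1$. So in the base problem $|x_t^{N+1}|\le2|x_t^{k_J+1}|$ by Definition~\ref{def:memory}. Therefore
\begin{equation}\label{eq:block}
\E^0\sum_{t\in J}\xi_t|x_t^{N+1}|\le\frac{48Pq}{\theta^{3/2}\sqrt{k_J}} .
\end{equation}

\paragraph{Final bound.} The $j$-th block has $k_J\ge\min\{jM,N\}$, so $\sum_Jk_J^{-1/2}\le3\sqrt N/M=12\theta\sqrt N$. By \eqref{eq:progress} and \eqref{eq:block},
\[
\E^0|x_0^{N+1}|\le576P\alpha q\sqrt{N/\theta}\le\frac{83P}{\sqrt\kappa}.
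\]
Suppose that $P\le\sqrt\kappa/166$. Then $\E^0x_0^{N+1}\le1/2$, and Jensen's inequality gives $\E^0f_0(x^{N+1})\ge q\alpha B/8$. It follows that
\[
P\ge\frac{q\alpha B/8}{2G_0/\sqrt N}=\frac{\sqrt\kappa}{112\sqrt2}>\frac{\sqrt\kappa}{166},
\]
a contradiction. Hence $P>\sqrt\kappa/166\ge\frac1{300}\min\{\sqrt\rho,(N/M)^{1/6}\}$.

\paragraph{Removing the dependence on time.} In all these problems, for $k\le N$, the vector $g^k$ lies in the span of $e_0,\dots,e_k$, and its $k$-th coordinate is $\zeta_k(\xi_kB+\nu)\ne0$. So for Algorithm~\ref{alg} with positive stepsizes and $k\le N+1$,
\[
k=1+\max\big(\{0\}\cup\{t\ge1:x^k_t\ne0\}\big).
\]
The oracle can therefore read $k$ from the query point and generate $(\xi_k,\zeta_k,\eta_k)$ from an i.i.d.\ uniform sample. It remains admissible, because unbiasedness and the moment bound were verified for every index and every query point. The law of $x^1,\dots,x^{N+1}$ is unchanged. \qed

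\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

We let $N\to\infty$ and use the base problem \eqref{eq:base} with $\alpha=1/2$ and $\nu=\sqrt qB/4$. The parameters $q\le1/8$, $B$ and $L_0,L_1\ge qB$ will be fixed powers of $N$. Hence, for $k\le N$, the factor $C\log^C(\cdot)$ in \eqref{eq:smooth} is at most some $P=N^{o(1)}$ on all the problems below. The base problem is $L_0$-smooth, has a stationary minimizer at $e_0$, and has variance at most $2qB^2$.

For $1\le t\le N$, let $f_t(x)=f_0(x)+\frac{L_1}2x_t^2$. This function is $L_1$-smooth and has the same stationary minimizer. Its oracle is that of \eqref{eq:base} plus the exact gradient of the quadratic term, except that $\xi_t$ takes the values $1,-1,0$ with probabilities $\frac14$, $\frac14-q$, $\frac12+q$. This oracle is unbiased, with variance at most $(1.12B/\sqrt2+\nu)^2\le B^2$.

The added gradient vanishes during the first $t$ calls. So, conditionally on $\xi_t=1$, the point $x^{t+1}$ has the same law in both problems. Put $\lambda_t=\E^0[\,|x_t^{t+1}|\mid\xi_t=1]$. Jensen's inequality and \eqref{eq:smooth} for $f_t$ give
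\[
\frac{L_1}8\lambda_t^2\le P\big(L_1t^{-a}+Bt^{-b}\big).
\]
The weights of a stepsize rule do not increase, so \eqref{eq:progress} yields
\begin{equation}\label{eq:s1}
\E^0|x_0^{N+1}|\le q\sum_{t=1}^N\lambda_t\le2\sqrt{8P}\,qN\Big(N^{-a/2}+\sqrt{B/L_1}\,N^{-b/2}\Big).
\end{equation}
If the right side is at most $1/2$, then Jensen's inequality and \eqref{eq:smooth} for $f_0$ give
\begin{equation}\label{eq:s2}
\frac{qB}{16}\le P\Big(L_0N^{-a}+\sqrt{2q}\,BN^{-b}\Big).
\end{equation}

\paragraph{Case 1: unknown $L$.} Fix $\gamma\in(0,a/2)$ and take
\[
q=N^{a/2-1-\gamma},\qquad B=N,\qquad L_0=qB,\qquad L_1=N^2 .
\]
Both noise levels $\sqrt{2q}B$ and $B$ are at least $1$. The right side of \eqref{eq:s1} is at most $N^{-\gamma+o(1)}$, so \eqref{eq:s2} holds for large $N$. It reads $\frac1{16}\le P(N^{-a}+\sqrt{2/q}\,N^{-b})$, which forces $q\le N^{-2b+o(1)}$. Thus $a+4b\le2+2\gamma$, and we let $\gamma\to0$.

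\paragraph{Case 2: known $L=1$.} Suppose that $a+3b>2$. Fix $0<\gamma<\min\{a,2b,(a+3b-2)/2\}$ and take
\[
q=N^{-2b+\gamma},\qquad B=N^{2b-a},\qquad L_0=L_1=1 .
\]
Then $qB=N^{\gamma-a}\le1$. The right side of \eqref{eq:s1} is at most $N^{(2-a-3b)/2+\gamma+o(1)}$, which tends to zero. So \eqref{eq:s2} gives $N^{\gamma-a}/16\le P(N^{-a}+\sqrt2N^{\gamma/2-a})$, and this fails for large $N$. Hence $a+3b\le2$. \qed

\end{document}
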